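\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mis}{\mathfrak{m}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{When and why do random volume-preserving maps have no fractal stationary measures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

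\begin{document}
\maketitle

\begin{abstract}
A single chaotic map typically preserves many fractal measures, while a random composition of sufficiently different volume-preserving maps is expected to have none, even among its stationary measures. We prove this whenever the composition expands tangent planes of every intermediate dimension on average. Every stationary measure is then invariant, and every ergodic one is either uniform on a finite orbit or a normalized restriction of volume. The result holds for $C^{1+\alpha}$ diffeomorphisms of closed manifolds of any dimension. It allows zero Lyapunov exponents and needs no gap or pinching condition. The proof takes an idea from generative modeling, due to Chandramoorthy and de Clercq: the score of a singular distribution \emph{aligns} with the finite-time Lyapunov vectors of the dynamics that generates it. We show that stationarity forces such an alignment, with a defect that is integrable over all noise levels. The Lyapunov vectors are random and the score is not, so the measure must be isotropic at small scales. Running the reverse diffusion that samples the measure then shows that it has no singular continuous part.
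\end{abstract}

\section{Introduction}

Given a probability measure $\mu$ on the diffeomorphisms of a manifold, we obtain a Markov chain by applying an independent $\mu$-distributed map at each step. The long-time statistics of the chain are described by its \emph{stationary} measures, those with $\nu=\int f_\sharp\nu\,d\mu(f)$. Furstenberg \cite{furstenberg} asked when a stationary measure must be invariant under each map separately, a property he called stiffness. For large groups of toral automorphisms and for homogeneous spaces, stiffness holds and the stationary measures can be listed \cite{bflm,bq}. Brown and Rodriguez Hertz \cite{brh} obtained a nonlinear counterpart on surfaces. In higher dimensions, the natural hypothesis is that tangent planes expand on average. The nonlinear classifications known to us need more than this, either to control zero Lyapunov exponents \cite{befrh} or in the form of gap and pinching conditions \cite{bh2}. Does expansion alone imply stiffness? Does it rule out fractal stationary measures? We answer both questions affirmatively.

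Our starting point is a study of generative models by Chandramoorthy and de Clercq \cite{cdc}. To explain why inexact models still sample the data manifold, they compare two objects. One is the score of the target, which records its geometry. The other is the frame of finite-time Lyapunov vectors, which records how the generating dynamics deforms space. Their key observation is that the two become aligned. A stationary measure can be viewed as a target that is generated, from itself, by many different dynamics. If its score had to align with all of them, the measure could have no preferred direction. We turn this observation into a proof of Theorem~\ref{thm:main} in four steps.

\textbf{A balanced metric.} Lyapunov vectors at a finite time depend on a Riemannian metric. Expansion on average yields a H\"older metric in which the logarithmic deformation of a random map has mean zero at every point (Proposition~\ref{prop:metric}).

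\textbf{Alignment and stiffness.} We measure how much information about a sample of $\nu$ survives the addition of Gaussian noise. By stationarity, a random deformation of the noise cannot increase this information on average. In the balanced metric the first-order change vanishes. The second-order change is a squared commutator between the deformation and the Jacobian of the score, plus a term that telescopes over noise levels. This gives both stiffness and alignment (Theorem~\ref{thm:alignment}).

\textbf{Absolute continuity.} Alignment forces a nonatomic stationary measure to look like Lebesgue measure near a positive proportion of its points. The integrability of the commutator then keeps the log-density bounded along the reverse diffusion, which is impossible for a singular measure (section~\ref{sec:mechanism}).

\textbf{Implications for orbits.} When volume is ergodic, every orbit is finite or equidistributed. This applies to nonlinear perturbations of Zariski-dense actions on tori of every dimension (section~\ref{sec:examples}).

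\section{Preliminaries: stationary measures as targets of a diffusion model}
\label{sec:prelim}

Let $(M,g)$ be a closed Riemannian manifold of dimension $D\ge2$. Let $\mu$ be a Borel probability measure on $\mathrm{Diff}^1(M)$ carried by volume-preserving maps with uniformly bounded $C^{1+\alpha}$ norms, for some $\alpha\in(0,1]$. A finitely supported $\mu$ is the main example. We write $\mu^n$ for the law of a composition of $n$ independent maps. For a linear subspace $P\subset T_xM$, let $\Jac(f,P)$ be the factor by which $df(x)$ multiplies volume on $P$.

\begin{definition}
The measure $\mu$ is \emph{uniformly expanding} if there are $n_0\ge1$ and $c_0>0$ such that
\begin{equation}\label{eq:UE}
\int\log\Jac(f,P)\,d\mu^{n_0}(f)\ge c_0
\end{equation}
for every $x\in M$ and every subspace $P\subset T_xM$ with $1\le\dim P\le D-1$.
\end{definition}

\begin{theorem}[Rigidity of stationary measures]\label{thm:main}
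Let $\mu$ be uniformly expanding. Every $\mu$-stationary probability measure is invariant under every map in the support of $\mu$, and is the sum of a purely atomic measure and an absolutely continuous measure. An ergodic stationary measure is either uniform on a finite orbit or the normalized restriction of volume to an invariant set.
\end{theorem}

In the proof we may take $n_0=1$. Indeed, a $\mu$-stationary measure $\nu$ is $\mu^{n_0}$-stationary. If $(f_{n_0}\circ\cdots\circ f_1)_\sharp\nu=\nu$ almost surely, then averaging over $f_1,\dots,f_{n_0-1}$ gives $(f_{n_0})_\sharp\nu=\nu$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $[A,B]=AB-BA$, and $I(\cdot\,;\cdot)$ is mutual information. The positive constants $c,K$ and those in $O(\cdot)$ may change from line to line. They never depend on the noise level or on the random map.

\textbf{The Jacobian of the score.} Let $\xi$ be a bounded random vector, let $Z$ be an independent standard Gaussian vector, and let $p$ be the density of $Y=\xi+Z$. The score is $\nabla\log p$. We work with
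\begin{equation}\label{eq:J}
J=\Id+\nabla^2\log p(Y)=\Cov(\xi\mid Y)=\Cov(Z\mid Y).
\end{equation}
The last expression shows that $\EE J\preceq\Id$ and $\EE|J|^2\le\EE(\tr J)^2\le\EE|Z|^4$. If $\xi$ is spread evenly over a large piece of a subspace, $J$ is close to the orthogonal projection onto that subspace.

Now let $\xi_l=\sqrt{q_l}\,X_l$ for a bounded vector $X$, and put $i=I(X;Y)$. We use the known formulas \cite{gsv,pp}
\[
\frac{\partial i}{\partial q_l}=\frac12\,\EE\operatorname{Var}(X_l\mid Y),\qquad
\frac{\partial^2 i}{\partial q_k\partial q_l}=-\frac12\,\EE\big[\Cov(X_k,X_l\mid Y)^2\big].
\]
In the variables $b_l=\frac12\log q_l$ they read
\begin{equation}\label{eq:immse}
\partial_l i=\EE J_{ll},\qquad \partial_k\partial_l i=2\delta_{kl}\,\EE J_{ll}-2\,\EE J_{kl}^2 .
\end{equation}

\begin{lemma}[Commutator identity]\label{lem:comm}
Let $H$ be a symmetric matrix, $\xi=e^{u+tH}X$ and $i(u,t)=I(X;\xi+Z)$. Then
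\[
\partial_t i=\EE\tr(HJ),\qquad \partial_t^2 i=\EE\big|[H,J]\big|^2+\partial_u\,\EE\tr(H^2J).
\]
\end{lemma}
\begin{proof}
Rotate so that $H=\mathrm{diag}(a_1,\dots,a_D)$, and apply \eqref{eq:immse} with $b_l=u+ta_l$. The first formula is immediate. For the second,
\[
\partial_t^2i-\partial_u\EE\tr(H^2J)=\sum_{k,l}(2a_l^2-2a_ka_l)\,\EE J_{kl}^2=\sum_{k,l}(a_k-a_l)^2\,\EE J_{kl}^2 .\qedhere
\]
\end{proof}

We will also use an elementary fact, which needs $D\ge2$:
\begin{equation}\label{eq:slices}
\text{a symmetric tensor of the form }T_{jkl}=v_j\delta_{kl}\text{ is zero.}
\end{equation}
Indeed, for $l\ne j$ we have $v_j=T_{jll}=T_{ljl}=0$.

\section{Why stationary measures are invariant and aligned}
\label{sec:why}

For an inner product $Q$ and a $Q$-self-adjoint operator $A$, write $Qe^{2A}$ for the inner product $Q(e^{2A}\cdot,\cdot)$. If $Q$ is a Riemannian metric with the same volume form as $g$, and $f$ preserves volume, then
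\[
f^*Q=Qe^{2H_f}
\]
defines a field $H_f$ of traceless $Q$-self-adjoint operators. Here $e^{2H_f}$ is the Cauchy--Green deformation tensor of $f$. Its eigenvectors are the finite-time Lyapunov vectors, taken at the initial point. The following proposition, proved in Appendix~\ref{app:metric}, selects the metric.

\begin{proposition}[A balanced metric]\label{prop:metric}
There are $N\ge2$, $\kappa>0$, $\beta\in(0,\alpha]$ and a $C^\beta$ metric $Q$ with the same volume form as $g$, with the following property. Let $\EE_f$ denote expectation over $f\sim\tilde\mu:=(1-N^{-2})\mu+N^{-2}\mu^N$. For every $x\in M$ and every traceless $Q_x$-self-adjoint operator $S$,
\begin{equation}\label{eq:balanced}
\EE_fH_f(x)=0,\qquad \EE_f\big|[H_f(x),S]\big|^2\ge\kappa|S|^2 .
\end{equation}
\end{proposition}

Fix a stationary measure $\nu$ and let $X\sim\nu$. Note that $\nu$ is also $\tilde\mu$-stationary.

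\textbf{Adding noise on a manifold.} We add noise in charts, on cells that are small but much larger than the noise. A \emph{grid of level $n$} is a finite Borel partition of $M$ into cells $C$ of diameter $O(e^{-n/4})$. Each cell carries a marked point $x_C\in C$ and a chart $\varphi_C$ on a ball of fixed radius about $x_C$, with $\varphi_C^{\pm1}$ uniformly bounded in $C^{1+\alpha}$. The grid is \emph{thin} if it has $e^{O(n)}$ cells and
\begin{equation}\label{eq:thin}
\nu\{x:\ B(x,e^{-n/2})\text{ is not contained in the cell of }x\}=O(e^{-n/4}).
\end{equation}
Thin grids exist for all large $n$, with any choice of the charts. To see this, embed $M$ in a Euclidean space and cut it by a randomly translated lattice of cubes of side $e^{-n/4}$. Then \eqref{eq:thin} holds on average, and hence for some translation.

Given a grid $\cP$ and a metric $G$, let $T_C=L_C\varphi_C$, where $L_C$ is the positive square root of the matrix of $G$ at $x_C$ in the chart $\varphi_C$. Thus $dT_C(x_C)$ is an isometry from $G$ to the Euclidean inner product. We observe the cell $C$ of $X$ together with $e^uT_C(X)+Z$, and set
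\[
\cI(\cP,G,u)=I\big(X;\ C,\ e^uT_C(X)+Z\big).
\]
This depends very little on the grid, as we show in Appendix~\ref{app:grids}.

\begin{lemma}[Changing the grid]\label{lem:grid}
Let $\cP,\cP'$ be grids of level $n$, with $\cP$ thin, and let $u\ge n$. Then
\[
\cI(\cP,G,u)\le\cI(\cP',G,u)+O(e^{-cn}),
\]
uniformly over any family of metrics with $G^{\pm1}$ bounded in $C^\beta$.
\end{lemma}

\textbf{Misalignment.} Choose thin grids $\cP_n$ for all large $n$. From now on $T_C$ and $L_C$ refer to the balanced metric $Q$. Through $dT_C(x_C)$, the operator $H_f(x_C)$ becomes a symmetric matrix $H_{f,C}$. For fixed $f$, $t\in[0,1]$ and $u\in[n,n+1)$, let $C$ be the cell of $X$ in $\cP_n$ and put
\begin{equation}\label{eq:cellJ}
\xi=e^{u+tH_{f,C}}T_C(X),\qquad J=\Cov(\xi\mid C,\ \xi+Z).
\end{equation}
The \emph{misalignment} at the point $x$ and noise level $e^{-u}$ is
\[
\mis(x,u)=\EE_f\int_0^1(1-t)\,\EE\Big[\big|[H_{f,C},J]\big|^2\ \Big|\ X=x\Big]\,dt .
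\]
The commutator vanishes exactly when the Jacobian of the score is diagonal in a frame of Lyapunov vectors.

\begin{definition}
The measure $\nu$ is \emph{aligned} if $\int^\infty\!\int\mis(x,u)\,d\nu(x)\,du<\infty$ for every choice of thin grids $\cP_n$.
\end{definition}

\begin{theorem}[Alignment of stationary measures]\label{thm:alignment}
Every stationary measure of a uniformly expanding $\mu$ is aligned, and is invariant under every map in the support of $\mu$.
\end{theorem}
\begin{proof}
Write $\cI_n(u,A)=\cI(\cP_n,Qe^{2A},u)$ for $u\in[n,n+1]$.

We first use stationarity. Let $f\sim\tilde\mu$ be independent of $X$, so that $X'=f(X)$ has law $\nu$. Let $O'$ be the observation of $X'$ made with the grid $\cP_n$ and the metric $Q$. Given $X'$, this observation is independent of $f$. The chain rule therefore gives
\[
\cI_n(u,0)=I(X';O')=I(f;O')+I(X';O'\mid f).
\]
The first term on the right is at least $\eta_n$, the mutual information between $f$ and the cell of $X'$. For fixed $f$, the observation $O'$ is an observation of $X$ in the metric $f^*Q$, made with the grid that has cells $f^{-1}C$, marked points $f^{-1}x_C$ and charts $\varphi_C\circ f$. Lemma~\ref{lem:grid} yields
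\begin{equation}\label{eq:stat}
\EE_f\,\cI_n(u,H_f)-\cI_n(u,0)\le-\eta_n+O(e^{-cn}).
\end{equation}

Next we expand the left side. The quantity $\cI_n(u,tH_f)$ is the entropy of the cell plus an average, over cells, of functions of the form $i(u,t)$ in Lemma~\ref{lem:comm}. At $t=0$ the matrix $J$ does not depend on $f$, and $\EE_fH_{f,C}=0$ by \eqref{eq:balanced}. So the first-order term in Taylor's formula vanishes, and
\begin{equation}\label{eq:taylor}
\EE_f\,\cI_n(u,H_f)-\cI_n(u,0)=\int\mis(x,u)\,d\nu(x)+B_n'(u),
\end{equation}
where
\[
B_n(u)=\EE_f\int_0^1(1-t)\,\EE\tr(H_{f,C}^2J)\,dt=O(1).
\]

The terms $B_n$ almost telescope. Both $\cP_n$ and $\cP_{n+1}$ are thin grids of level $n+1$. By Lemma~\ref{lem:grid}, applied in both directions, the functions
\[
s\mapsto\cI_n(n+1,tH_f+sH_f^2)\quad\text{and}\quad s\mapsto\cI_{n+1}(n+1,tH_f+sH_f^2)
\]
differ by $O(e^{-cn})$ on $[-1,1]$. Their second derivatives are bounded, by \eqref{eq:immse}. Hence their first derivatives at $0$ differ by $O(e^{-cn/2})$. These derivatives are the values of $\EE\tr(H_{f,C}^2J)$ for the two grids, so
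\[
|B_n(n+1)-B_{n+1}(n+1)|=O(e^{-cn/2}).
\]
Combining \eqref{eq:stat} and \eqref{eq:taylor}, integrating over $[n,n+1]$ and summing over $n$, we obtain
\[
\int^\infty\!\!\int\mis(x,u)\,d\nu(x)\,du+\sum_n\eta_n<\infty .
\]
Both terms are nonnegative, so $\nu$ is aligned and $\eta_n\to0$.

By Pinsker's inequality, $\EE_f\sum_{C\in\cP_n}|f_\sharp\nu(C)-\nu(C)|\to0$. The cells shrink, so $\EE_f|f_\sharp\nu(\psi)-\nu(\psi)|=0$ for every continuous function $\psi$. Thus $f_\sharp\nu=\nu$ for $\mu$-almost every $f$, and by continuity for every $f$ in the support.
\end{proof}

\section{A dynamical mechanism for absolute continuity}
\label{sec:mechanism}

Each map in the support of $\mu$ preserves both volume and any given stationary measure. It therefore preserves the atomic, absolutely continuous and singular continuous parts of that measure. We must exclude the last part. Throughout this section we suppose, for a contradiction, that $\nu$ is an invariant probability measure that is singular and has no atoms.

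Choose a small open ball $U$ with $\nu(U)>0$. Use one smooth chart for all cells that meet $U$, and identify $U$ with its image in $\RR^D$. Let $\rho=\nu(\cdot\mid U)$. By Theorem~\ref{thm:alignment}, \eqref{eq:thin} and the Borel--Cantelli lemma, $\rho$-almost every $x$ satisfies
\begin{equation}\label{eq:good}
\int^\infty\mis(x,u)\,du<\infty,\qquad B(x,e^{-n/2})\subset C_n(x)\subset U\ \text{ for all large }n,
\end{equation}
where $C_n(x)$ is the cell of $x$ in $\cP_n$.

From here on $X\sim\rho$. Let $B$ be an independent Brownian motion, let $Y_u=X+B_{e^{-2u}}$, and let $p_u$ be the density of $Y_u$. Thus $Y_u$ is a sample of $\rho$ with noise of size $\sigma=e^{-u}$.

\textbf{Blow-ups.} For $x\in U$ and $r>0$, define
\[
N_x(r)=\int e^{-|y-x|^2/2r^2}\,d\rho(y),\qquad \rho_{x,r}(A)=\frac{\rho(x+rA)}{N_x(r)} .
\]
The dimension of $\rho$ seen from $x$ at scale $e^{-u}$ is
\[
\phi_x(u)=-\frac{d}{du}\log N_x(e^{-u})=\int|z|^2e^{-|z|^2/2}\,d\rho_{x,e^{-u}}(z).
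\]
Call a sequence $r_j\to0$ \emph{tame} at $x$ if, for some $K$,
\[
\limsup_j N_x(\lambda r_j)/N_x(r_j)\le K\lambda^{D+1}\quad\text{for every }\lambda\ge1 .
\]
Along a subsequence, $\rho_{x,r_j}$ then converges vaguely to a measure $\tau$ of polynomial growth, which we call a \emph{tame blow-up}. The same bound controls the tails. Hence integrals of a polynomial times a Gaussian converge as well, locally uniformly in the mean and covariance of the Gaussian. In particular $\int e^{-|z|^2/2}d\tau=1$.

\begin{lemma}[Aligned blow-ups]\label{lem:blowup}
If $x$ satisfies \eqref{eq:good}, every tame blow-up at $x$ is a point mass, a finite measure with a Gaussian density, or $(2\pi)^{-D/2}$ times Lebesgue measure.
\end{lemma}
\begin{proof}
Let $\rho_{x,r_j}\to\tau$ along a tame sequence $r_j=e^{-u_j}$. Consider \eqref{eq:cellJ} at $u=u_j+v$ with $v\in[0,1]$, for $X=x$ and $Z=z$. Put $R=e^{v+tH_{f,C}}L_C$. By Bayes' formula, $J$ is the covariance of $Rw$ under the probability measure proportional to
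\[
e^{-|Rw-z|^2/2}\,\mathbf 1_C(x+r_jw)\,d\rho_{x,r_j}(w).
\]
The rescaled cells exhaust $\RR^D$ by \eqref{eq:good}, and $x_C\to x$. So $J$ converges to the corresponding covariance for $\tau$, with $Q$ and $H_f$ evaluated at $x$. Since $\int_{u_j}^{u_j+1}\mis(x,u)\,du\to0$, Fatou's lemma shows that this limit commutes with $H_f(x)$ for almost every $(f,t,v,z)$. By continuity, for almost every $f$ it does so at $t=v=0$ and every $z$.

In linear coordinates that are orthonormal for $Q_x$, the limit at $t=v=0$ is $\nabla^2\Psi(z)$, where
\[
\Psi(z)=\log\int e^{z\cdot w-|w|^2/2}\,d\tau(w).
\]
This matrix does not depend on $f$. By \eqref{eq:balanced} its traceless part vanishes, and then $\nabla^3\Psi=0$ by \eqref{eq:slices}. Hence $e^{-|w|^2/2}\tau$ is proportional to a Gaussian law $\mathcal N(b,a\,\Id)$ with $a\ge0$. If $a=0$, then $\tau$ is a point mass. Otherwise its density is proportional to $\exp\big(\frac12(1-\frac1a)|w|^2+b\cdot w/a\big)$. Polynomial growth forces $a<1$, or $a=1$ and $b=0$.
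\end{proof}

To exclude point masses we use the standard repulsion of nearby orbits, as in \cite{em}.

\begin{lemma}[Repulsion]\label{lem:repulsion}
There are $\delta>0$ and $\theta<1$ such that, for all $x\neq y$ in $M$,
\begin{equation}\label{eq:drift}
\int d(fx,fy)^{-\delta}\,d\mu(f)\le\theta\,d(x,y)^{-\delta}+K .
\end{equation}
Consequently $\iint d(x,y)^{-\delta}\,d\nu\,d\nu<\infty$.
\end{lemma}
\begin{proof}
For a unit vector $v$, \eqref{eq:UE} gives $\int|df\,v|^{-\delta}d\mu\le1-c_0\delta+O(\delta^2)$, which is less than $1$ for small $\delta$. This proves \eqref{eq:drift} for nearby points. For the other pairs the left side is bounded. The measure $\nu\otimes\nu$ is invariant and does not charge the diagonal. Iterating \eqref{eq:drift}, we get for every $A>0$
\[
\iint\min(d^{-\delta},A)\,d\nu\,d\nu\le\iint\min\Big(\theta^nd^{-\delta}+\frac{K}{1-\theta},\,A\Big)\,d\nu\,d\nu .
\]
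Let $n\to\infty$ and then $A\to\infty$.
\end{proof}

Call $x$ \emph{flat} if it satisfies \eqref{eq:good}, if $|\phi_x(u)-D|<\frac12$ for all large $u$, and if $\rho_{x,r}$ converges vaguely to $(2\pi)^{-D/2}$ times Lebesgue measure as $r\to0$.

\begin{proposition}[Existence of flat points]\label{prop:flat}
The flat points have positive $\rho$-measure.
\end{proposition}
\begin{proof}
Suppose first that, at almost every $x$, all tame blow-ups are point masses. On a cube of side $r$, the integral of $1/N_x(r)$ with respect to $d\rho(x)$ is at most $e^{D/2}$. Using Fubini's theorem and summing over such cubes, we get $\int N_x(\lambda r)/N_x(r)\,d\rho(x)=O(\lambda^D)$ for $\lambda\ge1$. Therefore
\[
A(x,r)=\sum_{k\ge0}2^{-k(D+1)}N_x(2^kr)/N_x(r)
\]
is bounded in $L^1(\rho)$, uniformly in $r$.

Any sequence of scales along which $A(x,r)$ stays bounded is tame. Along it, the rescaled posterior covariance $r^{-2}\Cov(X\mid X+rZ=x+rz)$ tends to zero for each $z$, since all blow-ups are point masses. It follows that $e^{2u}\tr\Cov(X\mid Y_u)\to0$ in probability. By \eqref{eq:J} this also holds in mean. Then \eqref{eq:immse} gives $I(X;Y_u)=o(u)$.

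On the other hand, Lemma~\ref{lem:repulsion} gives
\[
\int p_u^2=(4\pi\sigma^2)^{-D/2}\iint e^{-|x-y|^2/4\sigma^2}\,d\rho\,d\rho=O(\sigma^{\delta-D}).
\]
The differential entropy of $Y_u$ is at least $-\log\int p_u^2$, so $I(X;Y_u)\ge\delta u-O(1)$. This is a contradiction.

Hence the points that satisfy \eqref{eq:good} and have a tame blow-up $\tau$ other than a point mass form a set of positive measure. We show that every such $x$ is flat. By Lemma~\ref{lem:blowup}, $\tau$ has a bounded, positive and continuous density. So the function $\phi$ computed for $\tau$ at the origin tends to $D$ at fine scales. Consequently there are intervals $[a_j,b_j]$, with $a_j\to\infty$ and $b_j-a_j\to\infty$, on which $|\phi_x-D|<\frac12$.

Suppose this inequality fails for arbitrarily large $u$. Increase each $b_j$ to the first time at which $|\phi_x(b_j)-D|=\frac12$, and put $r_j=e^{-b_j}$. Then
\begin{equation}\label{eq:growth}
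\lambda^{D-1/2}\le N_x(\lambda r_j)/N_x(r_j)\le\lambda^{D+1/2}
\end{equation}
for every fixed $\lambda\ge1$ and all large $j$. The sequence is tame, and its blow-ups have infinite mass. By Lemma~\ref{lem:blowup} they are multiples of Lebesgue measure, so $\phi_x(b_j)\to D$, a contradiction.

Thus $|\phi_x-D|<\frac12$ eventually. Now \eqref{eq:growth} holds along every sequence $r_j\to0$, and the same reasoning shows that $x$ is flat.
\end{proof}

\textbf{The reverse process.} Flatness alone does not contradict singularity \cite{preiss}. We need the integrability of the misalignment once more, this time along the paths of the diffusion model that generates $\rho$ \cite{song}. In the filtration $\mathcal F_u$ generated by $(Y_v)_{v\le u}$, the process $Y$ solves the reverse equation \cite{hp}
\[
dY_u=2e^{-2u}\,\nabla\log p_u(Y_u)\,du+\sqrt2\,e^{-u}\,dW_u ,
\]
where $W$ is a Brownian motion. Put $s_k(u,y)=e^{-ku}\nabla^kp_u(y)/p_u(y)$, so that $s_1$ is the normalized score. Along $Y_u$, It\^o's formula and the heat equation give
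\begin{align}
d\log p_u(Y_u)&=|s_1|^2\,du+\sqrt2\,s_1\cdot dW_u,\label{eq:logp}\\
ds_k&=-k\,s_k\,du+\sqrt2\,(s_{k+1}-s_k\otimes s_1)\cdot dW_u .\label{eq:sk}
\end{align}

By Egorov's theorem, there is a compact set $E\subset U$ of flat points, with $\rho(E)>0$, on which the convergence of $\rho_{x,r}$ is uniform. We may also arrange that the bound on $\phi_x$ and the inclusions in \eqref{eq:good} hold from a common scale onward. Let
\[
\Omega_u=\{y:\ \dist(y,E)\le e^{-u}\}.
\]
For $x\in E$ and small $r$ we have $N_x(\lambda r)\le K\lambda^{D+1}N_x(r)$ for all $\lambda\ge1$. So, uniformly over $y\in\Omega_u$ as $u\to\infty$,
\begin{equation}\label{eq:posterior}
\mathrm{Law}\big(e^u(X-y)\mid Y_u=y\big)\to\mathcal N(0,\Id),\quad\text{with uniform Gaussian tails.}
\end{equation}
In particular $s_1,s_2,s_3\to0$ uniformly on $\Omega_u$. The next estimate, proved in Appendix~\ref{app:third}, is a quantitative form of the step $\nabla^3\Psi=0$ in Lemma~\ref{lem:blowup}.

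\begin{proposition}[Misalignment controls third derivatives]\label{prop:third}
There is $L>0$ with the following property. Let
\[
F(u,y)=\EE\big[|s_1(u+L,Y_{u+L})|^2\mid Y_u=y\big].
\]
For all large $u$ and all $y\in\Omega_u$, we have $F(u,y)=O(1)$ and
\[
|s_3(u,y)|^2\le\epsilon(u)F(u,y)+\mathcal R(u,y).
\]
Here $\epsilon(u)\to0$, $\mathcal R\ge0$ and $\int^\infty\!\int_{\Omega_u}\mathcal R(u,y)\,p_u(y)\,dy\,du<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, almost surely on $\{X\in E\}$, we have $Y_u\in\Omega_u$ for all large $u$. On this event, $\mathbb P(X\in E\mid\mathcal F_u)\to1$ by martingale convergence. If $\dist(Y_u,E)=e^{-u}$ and $u$ is large, the open ball $B(Y_u,e^{-u})$ misses $E$ and has conditional probability at least $c$, by \eqref{eq:posterior}. So this equality eventually stops occurring. Also $|Y_u-X|<e^{-u}$ for arbitrarily large $u$. The claim follows from the continuity of the path.

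Next we bound the score along such paths. Take $u_0$ so large that $|s_1|\le\frac12$ on $\Omega_u$ and $\epsilon(u)\le\frac1{16}$ for all $u\ge u_0$. For $u_1>u_0$, let
\[
T=u_1\wedge\inf\{u\ge u_0:\ Y_u\notin\Omega_u\},\qquad \mathcal E=\EE\int_{u_0}^T|s_1|^2\,du<\infty .
\]
By \eqref{eq:sk}, before time $T$ the drift of $|s_1|^2$ is at most $-|s_1|^2+4|s_2|^2$. The drift of $|s_2|^2$ is at most $-3|s_2|^2+4|s_3|^2$. So the nonnegative process $|s_1|^2+2|s_2|^2$ has drift at most $-|s_1|^2+8|s_3|^2$. Together with Proposition~\ref{prop:third}, this gives
\begin{align*}
\mathcal E&\le K+8\,\EE\int_{u_0}^T|s_3|^2\,du\le K'+\frac12\,\EE\int_{u_0}^TF(u,Y_u)\,du\\
&=K'+\frac12\,\EE\int_{u_0+L}^{T+L}|s_1|^2\,du
\le K'+\frac12\mathcal E+\frac12\,\EE\Big[\mathbf 1_{T>u_0}\int_T^{T+L}|s_1|^2\,du\Big],
\end{align*}
with constants independent of $u_1$. The equality holds because $\{u<T\}\in\mathcal F_u$.

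The process $e^us_1(u,Y_u)$ is a martingale on bounded intervals. By the strong Markov property, the last integral therefore has conditional expectation at most $Le^{2L}F(T,Y_T)$ given $\mathcal F_T$. This is bounded on $\{T>u_0\}$, since $Y_T\in\Omega_T$ there. Hence $\mathcal E$ is bounded independently of $u_1$. Letting $u_1\to\infty$, and then letting $u_0$ range over large integers, we conclude that
\[
\int^\infty|s_1(u,Y_u)|^2\,du<\infty\quad\text{almost surely on }\{X\in E\}.
\]
By \eqref{eq:logp}, $\log p_u(Y_u)$ has a finite limit on this event, which has positive probability.

However, writing $Y_u=X+\sigma Z_u$, we have
\[
p_u(Y_u)\ge(2\pi)^{-D/2}\,e^{-(1+|Z_u|)^2/2}\,\sigma^{-D}\rho(B(X,\sigma)).
\]
Since $\rho$ is singular, the right side tends to infinity in probability. This contradiction shows that a stationary measure has no singular continuous part. Its invariance was proved in Theorem~\ref{thm:alignment}.

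Finally, an ergodic stationary measure is purely atomic or absolutely continuous. In the first case its heaviest atoms form a finite invariant set, which carries all the mass and is a single orbit. In the second case its density is an invariant function, and so is constant where it is positive.
\end{proof}

\textbf{Implications for orbits.} Let $\Gamma$ be the group generated by the support of $\mu$.

\begin{corollary}\label{cor:orbits}
Let $\mu$ be uniformly expanding and let $x$ have an infinite $\Gamma$-orbit. Every weak limit point of $\frac1n\sum_{j=1}^n\int\delta_{fx}\,d\mu^j(f)$ is absolutely continuous. If volume is ergodic under $\Gamma$, these averages converge to normalized volume, and the orbit of $x$ is dense.
\end{corollary}
\begin{proof}
A limit point is stationary, and hence invariant. If it has atoms, the heaviest ones form a finite invariant set $\mathcal O$, which does not contain $x$. Let $V(z)=\sum_{y\in\mathcal O}d(z,y)^{-\delta}$. By \eqref{eq:drift}, applied to $\mu^{n_0}$, the mean of $V$ along the chain is bounded at multiples of $n_0$. One step changes $V$ by a bounded factor, so the mean is bounded at all times. The limit point therefore integrates $V$ and cannot charge $\mathcal O$. So it has no atoms, and Theorem~\ref{thm:main} applies.
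\end{proof}

\textbf{Justification for the expansion condition.} Expansion of lines alone is not enough. Take two independent copies of a uniformly expanding random walk on $\mathrm{SL}_2(\mathbb Z)$, acting on $\mathbb T^2\times\mathbb T^2$. Every tangent line expands on average. Yet the product of Lebesgue measure with the point mass at the origin is invariant, singular and nonatomic. Condition \eqref{eq:UE} fails precisely on planes such as those tangent to this measure.

\begin{remark}[Zero exponents]
The proof involves the Lyapunov vectors of only one step and of $N$ steps. The asymptotic Lyapunov spectrum, stable manifolds and holonomies never appear. This is why zero or repeated exponents cause no difficulty.
\end{remark}

\section{Related Work}

Stiffness and the classification of stationary measures were established on tori by Bourgain, Furman, Lindenstrauss and Mozes \cite{bflm}, using Fourier analysis and additive combinatorics. Benoist and Quint \cite{bq} treated tori and homogeneous spaces by their exponential drift method. For $C^2$ surface diffeomorphisms, the fundamental result is that of Brown and Rodriguez Hertz \cite{brh}, which Chung \cite{chung} applied to uniformly expanding systems. Theorem~\ref{thm:main} is therefore new mainly for nonlinear maps in dimension at least three.

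The closest work in that setting is by Brown, Eskin, Filip and Rodriguez Hertz \cite{befrh}. They develop a general rigidity theory for $C^\infty$ systems. Their classification under uniform expansion uses further hypotheses that control zero Lyapunov exponents. B\'enard and He \cite{bh2} obtain effective equidistribution under gap and pinching conditions. DeWitt and Dolgopyat \cite{dd} derive an essential spectral gap from expansion of hyperplanes, and with it the finiteness of the number of ergodic components of volume. These works contain conclusions that we do not recover. To our knowledge, neither stiffness nor the absence of singular continuous stationary measures was known in all dimensions under \eqref{eq:UE} alone. Our proofs do not rely on any of them.

The idea of comparing a score with finite-time Lyapunov vectors is taken from \cite{cdc}. There, alignment means that the score is orthogonal to the most sensitive directions of one generating process. We use a commutator version, which makes sense for measures that have no tangent spaces, and derive it from stationarity.

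Several other ingredients have precedents. Lemma~\ref{lem:comm} is an infinitesimal form of the submodularity of information. Submodularity underlies the Brascamp--Lieb inequalities \cite{bcct} and the multislicing method of \cite{bh1}, and Hochman \cite{hochman} studies stationary measures through their entropy at successive scales. The balanced metric is an analogue of Corlette's harmonic metric \cite{corlette}. The blow-up argument follows Preiss's method of tangent measures \cite{preiss}. Confining the diffusion to the regions $\Omega_u$ adapts Brossard's probabilistic proof of the Calder\'on--Stein theorem \cite{brossard}.

\section{Examples}
\label{sec:examples}

Let $A_1,\dots,A_r$ generate a Zariski-dense subgroup of $\mathrm{SL}_D(\mathbb Z)$, with $A_1$ hyperbolic, and give them positive weights. For $1\le k\le D-1$, the action on $\wedge^k\RR^D$ is strongly irreducible and unbounded. By Furstenberg's theorem, the mean growth rate of a unit $k$-vector converges to a positive limit, uniformly in the vector \cite[Chapter III]{bl}. So \eqref{eq:UE} holds on $\mathbb T^D$, and it persists under $C^1$-small perturbations.

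Now let $f_1,\dots,f_r$ be volume-preserving $C^{1+\alpha}$ diffeomorphisms that are sufficiently $C^1$-close to $A_1,\dots,A_r$. The map $f_1$ is Anosov, so volume is ergodic. By Theorem~\ref{thm:main} and Corollary~\ref{cor:orbits}, Lebesgue measure is the only nonatomic stationary measure, and every orbit is finite or equidistributed.

If $D$ is odd and the driving measure is symmetric under inversion, the Lyapunov spectrum of every ergodic invariant measure is symmetric about zero. The middle exponent then vanishes. So these examples include systems in which a zero exponent cannot be avoided.

\section{Conclusion and limitations}

We have shown that expansion on average makes every stationary measure of a random volume-preserving system invariant, and leaves room only for atoms and densities. The mechanism is the alignment of the score with finite-time Lyapunov vectors. For a single generative model, alignment protects a low-dimensional support from errors. For a uniformly expanding random system, it prevents any fractal structure from existing.

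\textbf{Limitations.} We do not prove that uniform expansion makes volume ergodic. Uniqueness of the nonatomic stationary measure therefore needs ergodicity as a separate input, as in section~\ref{sec:examples}. We obtain no rate of equidistribution. Volume preservation is used to cancel the first-order term in \eqref{eq:taylor}, so dissipative systems are not covered. Neither are systems in which some tangent planes fail to expand, which include many of the homogeneous examples of \cite{bq}.

\appendix

\section{Construction of the balanced metric}
\label{app:metric}

We prove Proposition~\ref{prop:metric}. Let $\mathcal S_x$ be the set of inner products on $T_xM$ with the same volume as $g_x$. This is the symmetric space $\mathrm{SL}_D(\RR)/\mathrm{SO}(D)$, which is complete, simply connected and nonpositively curved. Its geodesics are $t\mapsto Qe^{2tH}$. If $Q'=Qe^{2H}$, we write $H=\log_QQ'$, and $d(Q,Q')=|H|$. Pullback by a volume-preserving linear map is an isometry. We use three standard facts.
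\begin{enumerate}
\item[(a)] The map $\log_Q$ is $1$-Lipschitz.
\item[(b)] If $H=\log_QQ'$ is diagonal with entries $a_l$, the Hessian of $\frac12d(\cdot,Q')^2$ at $Q$ in the direction $S$ is $\sum_{k,l}S_{kl}^2\,(a_k-a_l)\coth(a_k-a_l)$, where $0\coth0=1$. For $H$ in a bounded set, this is at least $|S|^2+c\,|[H,S]|^2$.
\item[(c)] A bounded random point $Q_f$ has a unique barycenter $\bar Q$, the minimizer of $\frac12\EE_f\,d(\cdot,Q_f)^2$. The gradient of this function at $Q$ is $-\EE_f\log_QQ_f$ \cite{karcher}.
\end{enumerate}
Suppose the function in (c) is $\lambda$-strongly convex on the geodesic joining the barycenters of $Q_f$ and $Q_f'$. Comparing the two gradients at $\bar Q'$ and using (a), we get
\begin{equation}\label{eq:bary}
d(\bar Q,\bar Q')\le\lambda^{-1}\,\EE_f\,d(Q_f,Q_f').
\end{equation}
By (b), this always holds with $\lambda=1$.

Let $K_0$ bound $d(f^*g,g)$ on the support of $\mu$. For every $N$, the measure $\tilde\mu$ satisfies \eqref{eq:UE} in one step, with the same $c_0$. It also satisfies $\EE_f\,d(f^*g,g)^2\le2K_0^2$. Put $c_1=c_0/\sqrt D$ and $R=K_0^2/c_1$, and then choose $N\ge2$ with $2c_0N\ge4\sqrt DR+1$.

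Let $\mathcal B$ be the complete space of continuous metrics with $Q_x\in\mathcal S_x$ and $d(Q_x,g_x)\le R$ for all $x$. Define $(\mathcal TQ)_x$ to be the barycenter of $(f^*Q)_x$ for $f\sim\tilde\mu$.

\textbf{The map $\mathcal T$ preserves $\mathcal B$.} Fix $x$ and let $\bar Q=(\mathcal TQ)_x$. We may assume $r=d(\bar Q,g)>0$. Let $a_1\le\dots\le a_D$ be the eigenvalues of $\log_g\bar Q$, and let $P_k$ be the span of the first $k$ eigenvectors. Write $\vol_G(P)$ for the ratio of $G$-volume to $g$-volume on $P$, and set
\[
b(G)=\sum_{k=1}^{D-1}\frac{a_{k+1}-a_k}{r}\,\log\vol_G(P_k).
\]
If $\log_GG'$ has eigenvalues $h_1\ge\dots\ge h_D$, which sum to zero, then
\[
b(G')-b(G)\le\sum_k\frac{a_{k+1}-a_k}{r}(h_1+\dots+h_k)=-\frac1r\sum_la_lh_l\le d(G,G').
\]
The same summation by parts gives $b(\bar Q)=-r$. By \eqref{eq:UE}, $\EE_f\,b(f^*g)\ge c_0(a_D-a_1)/r\ge c_1$. Hence $w_f=\log_{\bar Q}f^*g$ satisfies $\EE_f|w_f|\ge r+c_1$.

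On the other hand, $\EE_f\log_{\bar Q}f^*Q=0$ and $d(f^*Q,f^*g)\le R$. So (a) gives $|\EE_fw_f|\le R$. Again by (a), the variance of $w_f$ is at most $\EE_f|w_f-\log_{\bar Q}g|^2\le2K_0^2$. Thus
\[
(r+c_1)^2\le R^2+2K_0^2\le(R+c_1)^2,
\]
and $r\le R$.

\textbf{The deformations have no common splitting.} Let $Q\in\mathcal B$, let $G\in\mathcal S_x$ satisfy $d(G,g)\le R$, and put $H_f=\log_G(f^*Q)_x$. We claim that, for every traceless $G$-self-adjoint $S$,
\begin{equation}\label{eq:nondeg}
\EE_f\big|[H_f,S]\big|^2\ge\kappa|S|^2,
\end{equation}
with $\kappa>0$ independent of $Q$, $G$ and $x$.

Take $|S|=1$. Two consecutive eigenvalues of $S$ differ by at least $D^{-3/2}$. Let $P\oplus P^\perp$ be the corresponding spectral splitting, and let $H_f^{\rm off}$ be the off-diagonal part of $H_f$ in this splitting. Then $|H_f^{\rm off}|\le D^{3/2}|[H_f,S]|$. Consider
\[
\Delta_f=\log\frac{\vol_{f^*Q}(P)}{\vol_G(P)}+\log\frac{\vol_{f^*Q}(P^\perp)}{\vol_G(P^\perp)} .
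\]
This is a smooth function of the bounded matrix $H_f$. It equals $\tr H_f=0$ when $H_f^{\rm off}=0$, so $|\Delta_f|\le K|H_f^{\rm off}|$.

Replacing $f^*Q$ by $f^*g$ and $G$ by $g$ changes $\Delta_f$ by at most $4\sqrt DR$. Iterating \eqref{eq:UE}, we find
\[
\int\Delta_f\,d\mu^N(f)\ge2c_0N-4\sqrt DR\ge1 .
\]
Since $\tilde\mu\ge N^{-2}\mu^N$, the claim \eqref{eq:nondeg} follows from the Cauchy--Schwarz inequality.

\textbf{The fixed point.} By (b) and \eqref{eq:nondeg}, for $Q\in\mathcal B$ the function in (c) is $\lambda$-strongly convex on the convex ball of radius $R$ about $g_x$, with a fixed $\lambda>1$. By \eqref{eq:bary}, $\mathcal T$ is a strict contraction of $\mathcal B$. Its fixed point $Q$ satisfies both parts of \eqref{eq:balanced}, by (c) and \eqref{eq:nondeg}.

To check H\"older continuity, work in local $g$-orthonormal frames. By \eqref{eq:bary} with $\lambda=1$, if a metric in $\mathcal B$ has $C^\alpha$ seminorm $A$, then its image under $\mathcal T$ has seminorm at most $K(A+1)$. So $\mathcal T^jg$ has seminorm at most $K_1^j$ for some $K_1$, and it lies within $R\lambda^{-j}$ of $Q$. Therefore
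\[
d(Q_x,Q_y)\le2R\lambda^{-j}+K_1^j\,d(x,y)^\alpha\quad\text{for every }j .
\]
Taking $j$ to be a small multiple of $\log(1/d(x,y))$ shows that $Q\in C^\beta$ for some $\beta>0$. \qed

\section{Changing the grid}
\label{app:grids}

We prove Lemma~\ref{lem:grid}. We use a comparison principle due to Aishwarya and Li \cite{al}. If $T_0,T_1$ are bounded maps with $|T_0x-T_0x'|\le|T_1x-T_1x'|$ for all $x,x'$, then
\begin{equation}\label{eq:KP}
I(X;T_0X+Z)\le I(X;T_1X+Z).
\end{equation}
For a short proof, observe $Y=(\sqrt{1-s}\,T_0X+Z_0,\ \sqrt s\,T_1X+Z_1)$. Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $Y$. The first derivative formula of section~\ref{sec:prelim} gives
\[
\frac{d}{ds}I(X;Y)=\frac14\,\EE\big[|T_1X-T_1X'|^2-|T_0X-T_0X'|^2\big]\ge0 .
\]

Now let $(C,Y)$ and $(C',Y')$ be the observations made with $\cP$ and $\cP'$. Near $T_C(C\cap C')$, the derivative of $T_{C'}\circ T_C^{-1}$ is within $O(e^{-\beta n/4})$ of a fixed orthogonal matrix. So on $C\cap C'$ the distances measured by $T_C$ and by $T_{C'}$ agree up to a factor $e^{\pm\epsilon}$, with $\epsilon=O(e^{-\beta n/4})$. By \eqref{eq:immse}, multiplying a signal by $e^\epsilon$ changes the information by at most $D\epsilon$. Applying \eqref{eq:KP} conditionally on $(C,C')$, we get
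\[
\cI(\cP,G,u)\le I(X;C,C',Y)\le I(X;C,C',Y')+D\epsilon=\cI(\cP',G,u)+\mathsf H(C\mid C',Y')+D\epsilon,
\]
where $\mathsf H$ is Shannon entropy.

From $(C',Y')$ one can estimate $X$ with error $O(e^{-n}|Z|)$. By \eqref{eq:thin}, the estimate lies in $C$ except with probability $O(e^{-n/4})$. There are $e^{O(n)}$ cells, so Fano's inequality gives $\mathsf H(C\mid C',Y')=O(ne^{-n/4})$. \qed

\section{Misalignment controls third derivatives}
\label{app:third}

We prove Proposition~\ref{prop:third}. Let $\sigma=e^{-u}$, $u'=u+L/2$ and $n=\lfloor u'\rfloor$. Given $y\in\Omega_u$, choose $x\in E$ with $|x-y|\le\sigma$, and let $C=C_n(x)$. By \eqref{eq:good}, for large $u$ this cell depends only on $y$.

\textbf{An intermediate observation.} Fix $f$ and $t\in[0,1]$. Put $H=H_{f,C}$, $R=e^{u'+tH}L_C$ and $\Sigma=(R^\top R)^{-1}$. The matrices $H$ and $L_C^{\pm1}$ are uniformly bounded. We can therefore choose $L$, once and for all, so that
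\[
e^{-2L}\sigma^2\,\Id\preceq\Sigma\preceq\tfrac12\sigma^2\,\Id .
\]
Let $Y'$ be $X$ plus Gaussian noise of covariance $\Sigma$, and let $q$ be its density. Using independent Gaussian increments, realize
\[
X\to Y_{u+L}\to Y'\to Y_u
\]
as a Markov chain. Write $\EE_y$ for expectation given $Y_u=y$, and define
\[
s'=\sigma\nabla\log q(Y'),\qquad V=\sigma(\sigma^2\Id-\Sigma)^{-1}(Y'-y),\qquad J'=\Cov(RX\mid Y').
\]
All estimates below are uniform in $y$, $f$ and $t$.

Given $X$ and $Y_u=y$, the vectors $Y'$ and $Y_{u+L}$ are Gaussian, with means within $O(|X-y|)$ of $y$ and covariances $O(\sigma^2)$. By \eqref{eq:posterior}, $(Y'-y)/\sigma$ and $(Y_{u+L}-y)/\sigma$ have uniform Gaussian tails under $\EE_y$. Since $s'=\sigma\Sigma^{-1}\EE[X-Y'\mid Y']$, every moment of $s'$ and of $V$ under $\EE_y$ is bounded. The same argument gives $F(u,y)=O(1)$.

Uniform flatness on $E$ implies that $\sigma\nabla\log q(y+\sigma w)\to0$, locally uniformly in $w$. Moreover, $s'=e^L\,\EE[s_1(u+L,Y_{u+L})\mid Y']$. The moment bounds and Jensen's inequality now give
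\begin{equation}\label{eq:moments}
\EE_y|V|^2=O(1),\qquad \EE_y\big[|V|^2|s'|^2\big]\to0,\qquad \EE_y|s'|^2\le e^{2L}F(u,y).
\end{equation}

\textbf{Taking commutators.} The density $p_u$ is the convolution of $q$ with the Gaussian density of covariance $\sigma^2\Id-\Sigma$. Place two derivatives on $q$ and one on the Gaussian. This shows that the $j$th matrix slice of $s_3(u,y)$ is
\[
s_{3,j}=\EE_y\Big[V_j\big(\sigma^2\nabla^2\log q(Y')+s'\otimes s'\big)\Big].
\]
For a symmetric matrix $A$, let $\mathcal L_f(A)=[H,L_C^{-\top}AL_C^{-1}]$. By \eqref{eq:J}, $\nabla^2\log q(Y')=R^\top(J'-\Id)R$, and so
\[
\mathcal L_f\big(\sigma^2\nabla^2\log q(Y')\big)=e^L\,e^{tH}[H,J']e^{tH}.
\]
By the Cauchy--Schwarz inequality,
\[
|\mathcal L_f(s_{3,j})|^2\le K\,\EE_y|V|^2\;\EE_y\big|[H,J']\big|^2+K\,\EE_y\big[|V|^2|s'|^2\big]\;\EE_y|s'|^2 .
\]
The tensor $s_3(u,y)$ does not depend on $f$ or $t$. By \eqref{eq:balanced}, $\EE_f|\mathcal L_f(s_{3,j})|^2$ controls the traceless part of each slice, in the coordinates given by $L_C$. By \eqref{eq:slices}, these traceless parts control the whole symmetric tensor. Averaging over $f$ and $t$ and using \eqref{eq:moments}, we obtain $|s_3|^2\le\epsilon(u)F+\mathcal R$ with $\epsilon(u)\to0$ and
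\[
\mathcal R(u,y)=K\,\EE_f\int_0^1(1-t)\,\EE_y\big|[H,J']\big|^2\,dt .
\]

\textbf{Integrability of $\mathcal R$.} On the event $\{X\in C\}$, the matrix $J$ of \eqref{eq:cellJ} at level $u'$ is $\Cov(RX\mid Y',\,X\in C)$. We compare it with $J'$. Both matrices are always $O(\sigma^{-2})$.

The cell $C$ contains a ball of radius $c\sqrt\sigma$ about $x$, and $\rho(B(x,\sigma))\ge c\,\sigma^{D+1}$ by the choice of $E$. So whenever $|Y'-x|\le u\sigma$, Bayes' formula gives
\[
\mathbb P(X\notin C\mid Y')\le K\sigma^{-D-1}\exp(Ku^2-ce^u).
\]
Given $Y_u=y$, the event $|Y'-x|>u\sigma$ has probability $O(e^{-cu^2})$. Both bounds are smaller than any power of $\sigma$. Hence
\[
\EE_y\big|[H,J']\big|^2\le\EE_y\Big[\mathbf 1_{X\in C}\big|[H,J]\big|^2\Big]+O(e^{-u}).
\]
Multiply by $p_u(y)$, integrate over the points $y$ assigned to $C$, and sum over cells. This gives
\[
\int_{\Omega_u}\mathcal R(u,y)\,p_u(y)\,dy\le\frac{K}{\nu(U)}\int\mis(x,u')\,d\nu(x)+O(e^{-u}),
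\]
which is integrable in $u$ by Theorem~\ref{thm:alignment}. \qed

\begin{thebibliography}{99}

\bibitem{al} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. \emph{Int. Math. Res. Not.}, 2025.

\bibitem{bh1} T.~B\'enard and W.~He. Multislicing and effective equidistribution for random walks on some homogeneous spaces. arXiv:2409.03300, 2024.

\bibitem{bh2} T.~B\'enard and W.~He. Preprint on effective equidistribution for random walks by diffeomorphisms of closed manifolds, 2026.

\bibitem{bcct} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17, 2008.

\bibitem{bq} Y.~Benoist and J.-F.~Quint. Mesures stationnaires et ferm\'es invariants des espaces homog\`enes. \emph{Ann. of Math.} 174, 2011.

\bibitem{bl} P.~Bougerol and J.~Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.

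\bibitem{bflm} J.~Bourgain, A.~Furman, E.~Lindenstrauss and S.~Mozes. Stationary measures and equidistribution for orbits of nonabelian semigroups on the torus. \emph{J. Amer. Math. Soc.} 24, 2011.

\bibitem{brossard} J.~Brossard. Comportement non-tangentiel et comportement brownien des fonctions harmoniques dans un demi-espace. \emph{S\'eminaire de Probabilit\'es XII}, 1978.

\bibitem{befrh} A.~Brown, A.~Eskin, S.~Filip and F.~Rodriguez Hertz. Measure rigidity for generalized u-Gibbs states and stationary measures via the QNI condition. arXiv:2502.14042, 2025.

\bibitem{brh} A.~Brown and F.~Rodriguez Hertz. Measure rigidity for random dynamics on surfaces and related skew products. \emph{J. Amer. Math. Soc.} 30, 2017.

\bibitem{cdc} N.~Chandramoorthy and A.~de Clercq. When and how can inexact generative models still sample from the data manifold? arXiv:2508.07581, 2025.

\bibitem{chung} P.~N.~Chung. Stationary measures and orbit closures of uniformly expanding random dynamical systems on surfaces. arXiv:2006.03166, 2020.

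\bibitem{corlette} K.~Corlette. Flat $G$-bundles with canonical metrics. \emph{J. Differential Geom.} 28, 1988.

\bibitem{dd} J.~DeWitt and D.~Dolgopyat. Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855, 2025.

\bibitem{em} A.~Eskin and G.~Margulis. Recurrence properties of random walks on finite volume homogeneous manifolds. In \emph{Random Walks and Geometry}, de Gruyter, 2004.

\bibitem{furstenberg} H.~Furstenberg. Stiffness of group actions. In \emph{Lie Groups and Ergodic Theory}, Tata Institute of Fundamental Research, 1998.

\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{hp} U.~G.~Haussmann and \'E.~Pardoux. Time reversal of diffusions. \emph{Ann. Probab.} 14, 1986.

\bibitem{hochman} M.~Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180, 2014.

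\bibitem{karcher} H.~Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 1977.

\bibitem{pp} M.~Payar\'o and D.~P.~Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory} 55, 2009.

\bibitem{preiss} D.~Preiss. Geometry of measures in $\RR^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 1987.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\end{thebibliography}

\end{document}
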